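\documentclass{amsart}
\usepackage{amssymb,amsmath,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sw}{\rho_{\mathrm{sw}}}

\begin{document}

\title[Optimal Synthesis from Given Control Barrier Certificates]{Optimal Formal Synthesis of Stochastic Systems from Given Control Barrier Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jagtap, Soudjani and Zamani control a discrete-time stochastic system against a temporal logic specification over finite traces by switching among controllers that carry barrier certificates. They bound the violation probability by a sum of products over the runs of an automaton. We determine the best guarantee that such certificates can give. For any finite automaton, finite horizon, and finite library of controllers, each with its own certificates, we construct an index policy and a bound on its violation probability. The bound is optimal given the certificate inequalities: for every $\varepsilon>0$, some system satisfies the same inequalities and admits no policy that beats the bound by more than $\varepsilon$. With one scalar certificate of the usual type per controller, the policy and the bound take polynomially many arithmetic operations to compute. When a controller may carry many certificates, computing the bound is NP-hard. For $r$ consecutive stages with common initial level $\gamma$ and drift $c>0$, we find the optimal bound in closed form wherever the sum-product bound is nontrivial. For $\gamma=0$ and horizon $N$, it is at most $(cN)^r/r!$, against $(c(N-r))^r$. For large $r$, the optimal bound stays small up to horizons of about $(1-\gamma)r/c$, and no further.
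\end{abstract}

\maketitle

\section{Introduction}
Formal synthesis for a stochastic system asks for a control policy together with a proof that a temporal specification holds with high probability. On a continuous state set, the optimal probability is rarely available exactly. Finite abstractions approximate it \cite{APLS08}, but their size typically grows exponentially with the dimension.

Barrier certificates avoid discretization. For \emph{non-stochastic} systems, Wongpiromsarn, Topcu and Lamperski \cite{WTL16} verify temporal properties by using certificates to cut the accepting runs of an automaton. For \emph{stochastic} systems, a certificate bounds the probability of a single passage from one region to another \cite{Kus67,PJP07,ST12,SDC21}. Jagtap, Soudjani and Zamani combined the two ideas, first for verification \cite{JSZ18} and then for synthesis \cite{JSZ21}. Their main theorem, recalled below as Theorem~\ref{thm:old}, assigns a controller to each edge of the automaton, multiplies single-passage bounds along each run, and adds over all runs.

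This construction has been extended to networks with contractive drift conditions \cite{ALZ22}, to continuous time \cite{NSZ22}, and to $\omega$-regular properties \cite{ALZ21}. Products of stagewise guarantees also underlie compositional policy learning \cite{ZLV23}. A second line of work searches for richer certificates. These include certificates on the product with an automaton \cite{AGR25,HMSZ25,AGIR26}, for which completeness results are known, time-varying certificates \cite{MLL26}, certificates that count visits \cite{XWO26}, and certificates for exogenous switching \cite{PC26}. To our knowledge, none of these works determines the best guarantee that follows from a given collection of certificates. The question matters because certificates are expensive: one certificate in \cite{JSZ21} took about thirty hours to find.

We answer this question for discrete time and finite horizons, when each certificate comes with a drift inequality under one controller.
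\begin{enumerate}
\item We construct an index policy and a bound $\Theta_N$ on its violation probability. No smaller bound follows from the certificate inequalities, whatever policy is used (Theorem~\ref{thm:main}). In particular, $\Theta_N$ never exceeds the sum-product bound. For the certificates of \cite{JSZ21} with positive constants and one unconstrained region, optimality holds already among scalar polynomial systems with polynomial certificates (Theorem~\ref{thm:poly}).
\item Suppose every violating run crosses $r$ stages, each with one certificate that covers all its exits and has constants at most $\gamma$ and $c$. We give an explicit bound that does not depend on the number of runs. For a chain of stages, it equals $\Theta_N$ whenever the sum-product bound is at most one (Theorem~\ref{thm:closed}). For $\gamma=0$ it gains a factor of about $r!$ when $N$ is large. It remains useful until $cN$ is about $(1-\gamma)r$, whereas the sum-product bound is trivial once $c(N-r)\ge1-\gamma$ (Corollary~\ref{cor:explicit}).
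\item With one certificate of the usual type per controller, the computation takes polynomially many arithmetic operations in the horizon and the sizes of the automaton and library. No runs are enumerated. With many certificates for one controller, the problem is NP-hard (Theorem~\ref{thm:complexity}).
\end{enumerate}

Optimality here is relative to the certificate inequalities. On a particular known system, a new search for certificates, as in the second line of work, can give a smaller bound. We do not study that search.

Obtaining sharp martingale inequalities from iterated concave envelopes is Burkholder's method \cite{Bur84}, in the form given by Beiglb\"ock and Nutz \cite{BN14}. Letting an adversary choose the transitions is the viewpoint of robust dynamic programming \cite{NE05}. A direct application of these ideas would give a dynamic program in the values of all certificates jointly. We show that it separates into one recursion per controller, coupled only through finitely many numbers.

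Section~\ref{sec:prelim} states the problem, and Section~\ref{sec:cbc} defines libraries of certificates. Section~\ref{sec:dec} recalls the sum-product bound and introduces the index functions. Section~\ref{sec:syn} contains the results and their proofs. Section~\ref{sec:case} gives two case studies, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\R_+=[0,\infty)$ and use $\one$ for indicator functions. Inequalities between vectors are componentwise. A scalar added to a vector is added to every component. State, input and noise sets are Borel spaces, and maps on them are Borel measurable.

\subsection{Discrete-time stochastic control systems}
A system $\mathfrak S=(X,V_{\mathsf w},U,w,f)$ evolves by
\[
x(k+1)=f(x(k),u(k),w(k)),\qquad k=0,1,\ldots,
\]
where $x(k)\in X$, $u(k)\in U$, and the $w(k)\in V_{\mathsf w}$ are independent and identically distributed. A policy $\rho$ chooses $u(k)$ from the history up to time $k$. Every finite Markov decision process has this form, with $w(k)$ uniform on $[0,1]$.

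\subsection{Linear temporal logic over finite traces}
Let $\Pi$ be a finite set of mutually exclusive atomic propositions, called labels. Let $\varphi$ be a formula of linear temporal logic over finite traces (LTL$_F$), with the operators next $\bigcirc$, eventually $\lozenge$, always $\square$, and until. The traces violating $\varphi$ are accepted by a deterministic finite automaton (DFA) \cite{DGV15}, which we write as
\[
\mathcal A_{\neg\varphi}=(Q,q_0,\Pi,\delta,F),\qquad \delta:Q\times\Pi\to Q.
\]
We use nothing else about the logic. In particular, $F$ need not be absorbing.

\subsection{Property satisfaction by stochastic control systems}
A labeling $L:X\to\Pi$ defines the regions $X_p=L^{-1}(p)$. Put $q(-1)=q_0$ and $q(k)=\delta(q(k-1),L(x(k)))$. For traces of length $N\ge1$, the violation probability is
\[
v_\rho(x_0)=\PP^{x_0}_\rho\{q(N-1)\in F\},
\]
and $\varphi$ holds with probability $1-v_\rho(x_0)$.

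\subsection{Problem formulation}
\begin{problem}\label{prob}
We are given $\mathcal A_{\neg\varphi}$, $N$, an initial label $p$, and finitely many certificate inequalities as in Definition~\ref{def:lib}. Find the least $\Theta$ such that every system satisfying these inequalities has a policy $\rho$ with $v_\rho(x_0)\le\Theta$ for all $x_0\in X_p$. Construct such a policy.
\end{problem}

\noindent\textbf{Example 1.} The running example of \cite{JSZ21} has $\Pi=\{p_0,p_1,p_2,p_3\}$, $N=5$, and
\[
\varphi=\big(p_0\wedge(\square\neg p_1\vee\square\neg p_2)\big)\vee(p_2\wedge\square\neg p_1).
\]
A trace starting with $p_0$ violates $\varphi$ exactly when it contains both $p_1$ and $p_2$.

\section{Control Barrier Certificates}\label{sec:cbc}
We separate the certificates from the inequalities they are known to satisfy.

\begin{definition}\label{def:lib}
A \emph{profile} consists of the following data for $j=1,\ldots,m$:
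\begin{itemize}
\item a dimension $d_j\ge1$;
\item nonempty sets $K_{j,p}\subseteq\R_+^{d_j}$, $p\in\Pi$, at least one of which contains $0$;
\item Borel maps $\kappa_{j,p}:\R_+^{d_j}\to[0,\infty]^{d_j}$, $p\in\Pi$.
\end{itemize}
A \emph{library} with this profile consists of controllers $u_j:X\to U$ and certificates $B_j:X\to\R_+^{d_j}$ such that, for all $j$, $p$ and $x\in X_p$,
\begin{align}
B_j(x)&\in K_{j,p},\label{eq:range}\\
\E\big[B_j(f(x,u_j(x),w))\big]&\le\kappa_{j,p}(B_j(x)).\label{eq:drift}
\end{align}
A labeled system with such a library is a \emph{realization} of the profile.
\end{definition}

\begin{definition}\label{def:gc}
Let $\Pi_a,\Pi_b\subseteq\Pi$ be disjoint, $0\le\gamma<1$, and $c\ge0$. A \emph{$(\gamma,c)$-certificate from $\Pi_a$ to $\Pi_b$} is a scalar certificate with drift bound $b\mapsto b+c$. Its prescribed range is $[0,\gamma]$ on $\Pi_a$, $[1,\infty)$ on $\Pi_b$, and $\R_+$ on the other labels.
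\end{definition}

\begin{remark}
The $(\gamma,c)$-certificates are those of \cite{JSZ21}. Several of them under one controller are stacked into a vector $B_j$, whose ranges are then products of intervals. The case $\Pi_a=\Pi_b=\emptyset$ describes a controller about which nothing is known. Definition~\ref{def:lib} also covers the drift bounds $\alpha b+c$ of \cite{SDC21} and $\max\{\alpha b,c\}$ of \cite{ALZ22}. Taking $\kappa_{j,p}\equiv\infty$ removes the drift requirement on $X_p$.
\end{remark}

Let $D_j=\{(p,z):p\in\Pi,\ z\in K_{j,p}\}$. For $g:D_j\to[0,1]$ and $y\in[0,\infty]^{d_j}$, define the envelope
\begin{equation}\label{eq:env}
(\Gamma_jg)(y)=\sup\Big\{\sum_i\lambda_i\,g(p_i,z_i)\ :\ \sum_i\lambda_iz_i\le y\Big\}.
\end{equation}
The supremum runs over finite mixtures, that is, finitely many points $(p_i,z_i)\in D_j$ with weights $\lambda_i\ge0$ summing to one. The next lemma is standard.

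\begin{lemma}\label{lem:env}
The function $\Gamma_jg$ is nondecreasing, Borel, and takes values in $[0,1]$. Let $(P,Z)$ be a random point of $D_j$ such that $g(P,Z)$ is measurable and $\E Z\le y$. Then $\E\,g(P,Z)\le(\Gamma_jg)(y)$.
\end{lemma}
\begin{proof}
A point with $z=0$ is feasible for every $y$, so the values lie in $[0,1]$. Monotonicity is clear. Split $[0,\infty]^{d_j}$ into finitely many cells according to whether each coordinate is zero, positive and finite, or infinite. Mixing feasible mixtures shows that, on each cell, $\Gamma_jg$ is concave in the positive finite coordinates. It is therefore continuous on each cell, and hence Borel.

The mean of an integrable random vector lies in the convex hull of any set that almost surely contains the vector. Indeed, otherwise a separating hyperplane through the mean would contain the vector almost surely, and induction on the dimension gives a contradiction. Apply this to $g(P,Z)$ together with the coordinates of $Z$ at which $y$ is finite. We obtain a mixture that is feasible in \eqref{eq:env} and has value $\E\,g(P,Z)$.
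\end{proof}

\section{Decomposition into Index Functions}\label{sec:dec}
\noindent\textbf{Sequential reachability.} We first recall the result to be improved. An \emph{edge} is a pair $e=(q,q')$ with $q\ne q'$ for which $\sigma(q,q')=\{p:\delta(q,p)=q'\}$ is nonempty. Whenever runs are discussed, we assume that $\delta(q_0,p)\neq q_0$ for the initial label $p$. This can be arranged by duplicating $q_0$.

Let $\mathcal R_N^p$ be the set of paths $\mathbf q=(q_0,q_1,\ldots,q_{r+1})$ along edges with $q_1=\delta(q_0,p)$, $q_{r+1}\in F$, and $0\le r\le N-1$. The \emph{stages} of $\mathbf q$ are the edges $(q_{i-1},q_i)$ with $1\le i\le r$. A trajectory is in stage $e$ from the time the automaton takes $e$ until it takes another edge. Assign a controller $u_e$ to every edge. The \emph{switching policy} $\sw$ applies $u_e$ in stage $e$.

\begin{theorem}[{\cite[Theorem 5.2]{JSZ21}}]\label{thm:old}
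For each pair of consecutive edges $\nu=(q,q',q'')$, let a $(\gamma_\nu,c_\nu)$-certificate from $\sigma(q,q')$ to $\sigma(q',q'')$ be given under the controller $u_{(q,q')}$. Then, for $x_0\in X_p$,
\begin{equation}\label{eq:old}
v_{\sw}(x_0)\le\sum_{(q_0,\ldots,q_{r+1})\in\mathcal R^p_N}\ \prod_{i=1}^{r}(\gamma_{\nu_i}+c_{\nu_i}T_i),
\end{equation}
where $\nu_i=(q_{i-1},q_i,q_{i+1})$, and $T_i=N-r$ if $q_i$ has a self-loop and $T_i=1$ otherwise. A factor whose certificate is missing is replaced by $1$.
\end{theorem}

These certificates form a library. The condition $0\in K_{j,p}$ holds at the labels $p\in\sigma(q,q')$.

There are three losses in Theorem~\ref{thm:old}. Every stage is granted all the spare time, although the stages must share it. Alternative exits are added even when one certificate covers them all. Finally, the choice of controller ignores the remaining time and the other certificates.

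\medskip
\noindent\textbf{Index functions.} For $q\in Q$, $p\in\Pi$, $b\in\R_+^{d_j}$ and $t=0,1,\ldots$, define
\begin{align}
I_{j,0}(q,p,b)&=\one_F(q),\label{eq:I0}\\
W_t(q,p)&=\min_{1\le j\le m}\ \sup_{z\in K_{j,p}}I_{j,t}(q,p,z),\label{eq:W}\\
g_{j,t,q}(p,z)&=\min\big\{I_{j,t}(\delta(q,p),p,z),\ W_t(\delta(q,p),p)\big\},\quad z\in K_{j,p},\label{eq:g}\\
I_{j,t+1}(q,p,b)&=(\Gamma_jg_{j,t,q})(\kappa_{j,p}(b)).\label{eq:I}
\end{align}
By Lemma~\ref{lem:env}, each $I_{j,t}$ is Borel with values in $[0,1]$. Set
\begin{equation}\label{eq:Theta}
\Theta_N(p)=W_{N-1}(\delta(q_0,p),p).
\end{equation}

The index $I_{j,t}(q,p,b)$ is the risk of applying controller $j$ when $t$ steps remain and $B_j=b$. The number $W_t(q,p)$ is the risk that can be guaranteed from the label alone. Equation~\eqref{eq:g} offers the choice between keeping controller $j$ and falling back on that guarantee. Each index depends on the certificates of one controller only.

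\medskip
\noindent\textbf{Example 1} (continued). The library reported in \cite{JSZ21} has three certificates, each with its own controller and with $c=0$. They go from $\{p_0\}$ to $\{p_1,p_2\}$, from $\{p_1\}$ to $\{p_2\}$, and from $\{p_2\}$ to $\{p_1\}$. Their levels are
\[
\gamma_1=4.883\cdot10^{-4},\qquad\gamma_2=2\cdot10^{-3},\qquad\gamma_3=9.766\cdot10^{-4}.
\]
For the initial label $p_0$, the bound \eqref{eq:old} is $\gamma_1(\gamma_2+\gamma_3)\approx1.453\cdot10^{-6}$.

\section{Controller Synthesis using Control Barrier Certificates}\label{sec:syn}
\subsection{Control policy}
At time $k\le N-2$, the \emph{index policy} $\rho^*$ applies $u_j(x(k))$, where $j$ is the smallest minimizer of
\begin{equation}\label{eq:policy}
I_{j,N-1-k}\big(q(k),L(x(k)),B_j(x(k))\big).
\end{equation}
This policy is measurable. Its memory consists of the automaton state and the time.

\subsection{Computation of probabilities}
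The next theorem solves Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Fix a DFA, a horizon $N$, a label $p$, and a profile.
\begin{enumerate}
\item[(a)] In every realization, $v_{\rho^*}(x_0)\le\Theta_N(p)$ for all $x_0\in X_p$.
\item[(b)] For every $\varepsilon>0$, there are a realization with finite state set, $U=\{1,\ldots,m\}$ and $u_j\equiv j$, and a state $x_0\in X_p$, such that $v_\rho(x_0)\ge\Theta_N(p)-\varepsilon$ for every policy $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $M_k$ be the minimum of \eqref{eq:policy} over $j$, for $0\le k\le N-1$. By \eqref{eq:range} and \eqref{eq:W},
\begin{equation}\label{eq:MW}
M_k\le W_{N-1-k}\big(q(k),L(x(k))\big).
\end{equation}
Condition on the history up to a time $k\le N-2$. Let $t=N-1-k$, and let $j$ be the controller chosen by $\rho^*$. Then $M_{k+1}$ is at most the $j$th index at time $k+1$, and it also satisfies \eqref{eq:MW}. Hence
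\[
M_{k+1}\le g_{j,t-1,q(k)}\big(L(x(k+1)),B_j(x(k+1))\big).
\]
By \eqref{eq:drift} and Lemma~\ref{lem:env}, the conditional expectation of the right side is at most
\[
(\Gamma_jg_{j,t-1,q(k)})\big(\kappa_{j,L(x(k))}(B_j(x(k)))\big)=M_k.
\]
Thus $(M_k)$ is a supermartingale. We have $M_{N-1}=\one_F(q(N-1))$, and $M_0\le\Theta_N(p)$ by \eqref{eq:MW}. This proves (a).

(b) Let $\eta>0$. A \emph{node} is a tuple $s=(t,q,p',b_1,\ldots,b_m)$ with $0\le t\le N-1$ and $b_j\in K_{j,p'}$. Put
\[
L(s)=p',\qquad B_j(s)=b_j,\qquad M(s)=\min_jI_{j,t}(q,p',b_j).
\]
By \eqref{eq:W}, for all $j,t,q,p'$ we can fix $\beta_j(t,q,p')\in K_{j,p'}$ with
\begin{equation}\label{eq:beta}
I_{j,t}\big(q,p',\beta_j(t,q,p')\big)\ge W_t(q,p')-\eta.
\end{equation}
The initial node $x_0$ has first entries $(N-1,\delta(q_0,p),p)$ and the corresponding values $\beta_j$. Thus $M(x_0)\ge\Theta_N(p)-\eta$.

Consider a node $s$ with $t\ge1$ and an input $j$. By \eqref{eq:env} and \eqref{eq:I}, there is a finite mixture with
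\[
\sum_i\lambda_iz_i\le\kappa_{j,p'}(b_j),\qquad
\sum_i\lambda_i\,g_{j,t-1,q}(p_i,z_i)\ge I_{j,t}(q,p',b_j)-\eta.
\]
Under input $j$, move from $s$ with probability $\lambda_i$ to
\[
s_i=(t-1,\delta(q,p_i),p_i,b'_1,\ldots,b'_m),
\]
where $b'_j=z_i$ and $b'_l=\beta_l(t-1,\delta(q,p_i),p_i)$ for $l\ne j$. This satisfies \eqref{eq:drift}, which restricts only $B_j$ under input $j$. By \eqref{eq:g} and \eqref{eq:beta}, we have $M(s_i)\ge g_{j,t-1,q}(p_i,z_i)-\eta$. Consequently, for every input,
\begin{equation}\label{eq:sub}
\sum_i\lambda_iM(s_i)\ge M(s)-2\eta.
\end{equation}

It remains to treat $t=0$. For each $j$, fix a node $o_j$ with $t=0$ and $b_j=0$. Let input $j$ send every node with $t=0$ to $o_j$. This also satisfies \eqref{eq:drift}. Choose one node with $t=0$ for each label, and let $X$ consist of all nodes reachable from these or from $x_0$. This is a finite realization with nonempty regions.

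Along a trajectory from $x_0$, the first two entries of $x(k)$ are $N-1-k$ and $q(k)$ for $k\le N-1$. So $M(x(N-1))=\one_F(q(N-1))$. By \eqref{eq:sub}, every policy satisfies
\[
v_\rho(x_0)\ge\Theta_N(p)-(2N-1)\eta.
\]
Take $\eta=\varepsilon/(2N-1)$.
\end{proof}

\begin{corollary}\label{cor:dom}
Under $\rho^*$, the specification holds with probability at least $1-\Theta_N(p)$ from every $x_0\in X_p$. If a number $\vartheta$ satisfies $\inf_\rho v_\rho(x_0)\le\vartheta$ for all realizations and all $x_0\in X_p$, then $\Theta_N(p)\le\vartheta$. In particular, under the hypotheses of Theorem~\ref{thm:old}, $\Theta_N(p)$ is at most the right side of \eqref{eq:old}.
\end{corollary}
\begin{proof}
The first claim is part (a). For the others, apply the assumed bound to the realization in part (b) and let $\varepsilon\to0$.
\end{proof}

\noindent\textbf{Example 1} (continued). Under $\sw$, the first stage is left with probability at most $\gamma_1$. The second is then left with conditional probability at most $\max\{\gamma_2,\gamma_3\}=\gamma_2$. Conversely, take a system with one input and four states, labeled $p_0,\ldots,p_3$, at which $(B_1,B_2,B_3)$ equals
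\[
(\gamma_1,1,1),\qquad(1,\gamma_2,1),\qquad(1,1,0),\qquad(0,0,0).
\]
Move from the first state to the second with probability $\gamma_1$, and from the second to the third with probability $\gamma_2$. Send all remaining probability to the fourth state. This is a realization, so $\Theta_5(p_0)=\gamma_1\gamma_2=9.766\cdot10^{-7}$.

\medskip
Sum-of-squares methods work with polynomial systems and polynomial certificates. The next theorem shows that knowing this structure, without a bound on the degrees, gives no better guarantee.

\begin{theorem}\label{thm:poly}
Suppose each $B_j$ is a stack of $(\gamma,c)$-certificates, with possibly different constants $\gamma>0$ and $c>0$. Suppose some label $p_*$ lies in none of their sets $\Pi_a,\Pi_b$. Then the finite realization in Theorem~\ref{thm:main}(b) can be replaced by one of the form
\[
x(k+1)=f_{u(k)}(x(k))+w(k),\qquad u(k)\in\{1,\ldots,m\}.
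\]
Here $X$ is a compact interval, $w(k)$ is uniform on $[-1,1]$, all $f_j$ and $B_j$ are polynomial, and each region is a finite union of intervals.
\end{theorem}

\begin{proof}
Take the finite realization constructed above, with $(2N-1)\eta\le\varepsilon/2$. Let $\mathcal N$ be its node set, $P_j(s,s')$ its transition probabilities, and $b_j(s)$ its certificate values. Let $c_j$ be the vector of drift constants of $B_j$.

\emph{Step 1: creating slack.} Add an absorbing state $o$ with label $p_*$ and all certificate values zero. Redirect a fraction $\alpha\in(0,1)$ of every transition to $o$, and call the new probabilities $P'_j$. Let $a>0$ be $\alpha/4$ times the smallest drift constant. The drift inequalities now have slack $4a$. Each range is a box with nonempty interior. Move each $b_j(s)$ into that interior, by at most $a$ in each coordinate. The new values satisfy
\begin{equation}\label{eq:slack}
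\sum_{s'}P'_j(s,s')b_j(s')\le b_j(s)+c_j-2a.
\end{equation}
Let $H$ exceed all their coordinates.

\emph{Step 2: a continuous realization.} For each pair $(s,j)$, take an interval $J_{s,j}$ of length $2$. Cut it into cells, one of \emph{type} $s'$ and length $2P'_j(s,s')$ for each $s'$ of positive probability. Add one further cell of length $1$ of each type. Place all these intervals side by side to tile $[0,R]$, and put $X=[-1,R+1]$. Let $n_c$ be the number of cells.

For a small $\zeta>0$ and a cell $C$, let $C'$ and $C''$ be the closed intervals obtained by removing lengths $\zeta$ and $2\zeta$, respectively, from both ends. Call $C''$ the \emph{core} of $C$. Give each core the label of its type, and give all other points the label $p_*$.

Choose a continuous $f_j:X\to[1,R-1]$ that equals the midpoint of $J_{s,j}$ on $C'$ whenever $C$ has type $s$. Choose a continuous $B_j$ that, for such a cell, equals $b_j(s)$ on $C''$ and lies between $b_j(s)$ and $H$ on $C'$. Outside the sets $C'$, let all components of $B_j$ equal $H$.

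Let $x\in C'$, where $C$ has type $s$. Then $f_j(x)+w$ is uniform on $J_{s,j}$, and it misses the cores with probability at most $2\zeta n_c$. If $2\zeta n_cH\le a$, then \eqref{eq:slack} gives
\begin{equation}\label{eq:margin}
\E\,B_j(f_j(x)+w)\le B_j(x)+c_j-a.
\end{equation}
Outside the sets $C'$, the left side is at most $H=B_j(x)$. So \eqref{eq:margin} holds on all of $X$. Moreover, the components of $B_j$ have a positive lower bound, and on the cores $B_j$ takes finitely many values interior to the prescribed ranges.

\emph{Step 3: polynomial approximation.} By the Weierstrass theorem, replace $f_j$ and $B_j$ by polynomials within uniform distance $\xi<1$ on $X$. The successor state remains in $X$. For small $\xi$, the margins of Step~2 and the uniform continuity of the original $B_j$ preserve \eqref{eq:range} and \eqref{eq:drift}. From a core of type $s\in\mathcal N$, input $j$ now leads to a core of type $s'$ with probability at least $P_j(s,s')-\omega$, where $\omega=\alpha+2\zeta+\xi$.

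\emph{Step 4: the lower bound.} Start in a core whose type is the initial node. Suppose $x(0),\ldots,x(k)$ lie in cores whose types form a possible path of the original finite system under the applied inputs. In that case let $Y_k$ be the value of $M$ at the type of $x(k)$. Otherwise let $Y_k=0$. By \eqref{eq:sub}, every policy satisfies $\E Y_{k+1}\ge\E Y_k-2\eta-\omega|\mathcal N|$ for $k\le N-2$. Also $Y_{N-1}\le\one_F(q(N-1))$. Hence
\[
v_\rho(x_0)\ge\Theta_N(p)-\varepsilon/2-N\omega|\mathcal N|.
\]
Choose $\alpha$, then $\zeta$, then $\xi$ small enough.
\end{proof}

\subsection{A closed form for sequential reachability}
Fix $\gamma\ge0$ and $c>0$ with $\gamma+c\le1$. Call an edge $e=(q,q')$ \emph{certified} if $u_e$ carries a $(\gamma_e,c_e)$-certificate $B_e$ from $\sigma(q,q')$ to $\{p:\delta(q',p)\ne q'\}$ with $\gamma_e\le\gamma$ and $c_e\le c$. These are the common certificates that \cite[Section~5]{JSZ21} computes for all exits of a stage.

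Let $\tau,\tau_1,\tau_2,\ldots$ be independent and identically distributed, with
\[
\PP\{\tau=1\}=\gamma+c,\qquad\PP\{\tau=l\}=(1-\gamma-c)\,c\,(1-c)^{l-2}\quad(l\ge2).
\]
Put $S_0=0$ and $S_i=\tau_1+\cdots+\tau_i$. For $r\ge1$ and $n\ge0$, define
\begin{equation}\label{eq:Psi}
\Psi_r(n)=\E\Big[\big(\gamma+c(n-S_{r-1})\big)\,\one\{S_{r-1}<n\}\Big].
\end{equation}

The \emph{$r$-stage chain} has labels $p_0,\ldots,p_r,p_*$ and
\[
\neg\varphi=p_0\wedge\lozenge\big(p_1\wedge\lozenge(p_2\wedge\cdots\wedge\lozenge p_r)\big).
\]
Its profile has $r$ controllers, and the $j$th carries one $(\gamma,c)$-certificate from $\{p_{j-1}\}$ to $\{p_j\}$. For $N>r$, the bound \eqref{eq:old} for this chain is $(\gamma+c(N-r))^r$.

\begin{theorem}\label{thm:closed}
Let $r\ge1$.
\begin{enumerate}
\item[(a)] For any DFA, if every path in $\mathcal R_N^p$ has at least $r$ certified stages, counted with multiplicity, then $\Theta_N(p)\le\Psi_r(N-1)$. The same bound holds for $v_{\sw}$ on $X_p$.
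\item[(b)] For the $r$-stage chain with $N>r$,
\[
\PP\{S_r\le N-1\}\le\Theta_N(p_0)\le\Psi_r(N-1).
\]
If $\gamma+c(N-r)\le1$, then $\Theta_N(p_0)=\Psi_r(N-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\Psi_0\equiv1$. For $i\ge1$, $t\ge-1$ and $b\ge0$, put
\[
\Phi_i(t,b)=\E\Big[\big(b+c(t-S_{i-1})\big)\,\one\{S_{i-1}\le t\}\Big].
\]
This function is nonnegative, and it is affine and nondecreasing in $b$. Each $\Psi_i$ is nondecreasing. For $t\ge0$, the definitions give
\begin{equation}\label{eq:phi1}
\Psi_i(t)=\Phi_i(t-1,\gamma+c),\qquad\Phi_i(t-1,b+c)\le\Phi_i(t,b).
\end{equation}
For every integer $l$, we also have
\[
\E\big[(1+c(l-\tau))\,\one\{\tau\le l\}\big]=(\gamma+cl)\,\one\{l\ge1\}.
\]
This is clear for $l\le1$. For $l\ge1$, passing from $l$ to $l+1$ increases the left side by $\PP\{\tau=l+1\}+c\,\PP\{\tau\le l\}=c$. Conditioning on $S_{i-2}$ and taking $l=t-S_{i-2}$, we obtain the first of the relations
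\begin{equation}\label{eq:phi2}
\Phi_i(t,1)=\Psi_{i-1}(t)\quad(i\ge2),\qquad\Phi_1(t,1)=1+ct\ge\Psi_0(t).
\end{equation}

Run $\sw$ in any realization. At time $k$, let $t=N-1-k$. Let $i$ be $r$ minus the number of certified stages completed so far, or $0$ if this difference is negative. Define
\[
Z_k=\begin{cases}
\Phi_i\big(t-1,B_e(x(k))+c\big)&\text{if $i\ge1$ and the current stage $e$ is certified},\\
\Psi_i(t)&\text{otherwise}.
\end{cases}
\]
On entering a certified stage we have $B_e\le\gamma$. So \eqref{eq:phi1} gives $Z_k\le\Psi_i(t)$ whenever any stage is entered. In particular, $Z_0\le\Psi_r(N-1)$.

Let $t\ge1$, and suppose the first case applies at time $k$. We claim that
\[
Z_{k+1}\le\Phi_i\big(t-1,B_e(x(k+1))\big).
\]
If the stage continues, this is the inequality in \eqref{eq:phi1}. If it ends, then $B_e(x(k+1))\ge1$, and $Z_{k+1}\le\Psi_{i-1}(t-1)\le\Phi_i(t-1,1)$ by \eqref{eq:phi2}. This proves the claim. Since $\Phi_i$ is affine and nondecreasing in $b$, the drift inequality bounds the conditional expectation of $Z_{k+1}$ by $Z_k$. In the second case, $i$ does not change, and $Z_{k+1}\le\Psi_i(t-1)\le Z_k$.

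Thus $(Z_k)$ is a nonnegative supermartingale. Deleting the self-loops from the run of a violating trace gives a path in $\mathcal R_N^p$. Such a trace therefore has $i=0$ and $Z_{N-1}=1$ at the final time. Hence $v_{\sw}(x_0)\le\Psi_r(N-1)$, and Corollary~\ref{cor:dom} gives the bound on $\Theta_N(p)$.

(b) The upper bound is (a). For the lower bounds we build realizations with a single input. By Theorem~\ref{thm:main}(a), their violation probabilities are at most $\Theta_N(p_0)$.

A state records a stage $i\in\{1,\ldots,r+1\}$, a level $b\in[0,1]$, and whether the stage has just been entered. An entrance state has label $p_{i-1}$ and level $\gamma$. All other states have label $p_*$. The system starts at the entrance of stage $1$. Let $B_j=1$ in the stages before $j$ and at the entrance of stage $j+1$. Let $B_j=b$ in stage $j$, and $B_j=0$ elsewhere.

Stage $r+1$ is never left. In a stage $i\le r$ with $b+c\le1$, we allow two moves. An \emph{attempt} enters stage $i+1$ with probability $b+c$, and otherwise stays in stage $i$ at level $0$. A \emph{wait} stays in stage $i$ at level $b+c$. Both give $B_i$ the expected next value $b+c$. For $j>i$, the certificate $B_j$ is at its maximum. For $j<i$, its next value is $0$. So all drift inequalities hold.

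If the system always attempts, the stage durations are independent copies of $\tau$. The violation probability is then $\PP\{S_r\le N-1\}$.

Now suppose $\gamma+c(N-r)\le1$. Add a clock to the state and keep only reachable states. Attempt in all stages $i<r$. In stage $r$, wait at times $k<N-2$ and attempt at times $k\ge N-2$. Stage $r$ is entered at time $S_{r-1}\ge r-1$. If $S_{r-1}\le N-2$, the attempt at time $N-2$ succeeds with probability
\[
\gamma+c(N-1-S_{r-1})\le\gamma+c(N-r)\le1.
\]
All moves are therefore allowed, and the violation probability is $\Psi_r(N-1)$.
\end{proof}

\begin{remark}
For $\gamma=0$, the $S_i$ are the success times of Bernoulli trials, and
\[
\Psi_r(n)=\E\max\{\mathrm{Bin}(n,c)-r+1,\,0\}.
\]
Expectations of this form are familiar from Bentkus's comparison inequalities \cite{Ben04}. See \cite{SW26,STB26} for recent sharp tail bounds of a related kind.
\end{remark}

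\begin{corollary}\label{cor:explicit}
Let $n=N-1\ge r$ and $T=N-r$.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{eq:explicit}
\Psi_r(n)\le\sum_{l=0}^r\binom rl\gamma^{r-l}c^l\binom{T+l-1}{l}\le\sum_{l=0}^r\binom rl\gamma^{r-l}\frac{(cn)^l}{l!}.
\end{equation}
The middle expression is at most $(\gamma+cT)^r$, and is strictly smaller if $r,T\ge2$.
\item[(b)] Write $cn=\theta(1-\gamma)r$. If $\theta<1$, then
\[
\Psi_r(n)\le(1+r)\exp\big(-(1-\gamma)(1-\sqrt\theta)^2r\big).
\]
If $\theta>1$, then the $r$-stage chain satisfies
\[
\Theta_N(p_0)\ge1-\frac{2}{(\theta-1)^2(1-\gamma)^2r}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $\chi(z)=\gamma z+cz/(1-z)$. The coefficients of $\E z^\tau$ are at most those of $\chi$, and $\sum_{l\ge1}(\gamma+cl)z^l=\chi(z)/(1-z)$. By \eqref{eq:Psi}, $\Psi_r(n)$ is at most the coefficient of $z^n$ in $\chi(z)^r/(1-z)$. This coefficient is the middle expression. The second inequality follows from $T+l-1\le n$. Finally, $\binom{T+l-1}{l}\le T^l$, with strict inequality when $l,T\ge2$.

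(b) By \eqref{eq:phi2}, we have $\Psi_r(n)=\Phi_{r+1}(n,1)\le(1+cn)\,\PP\{S_r\le n\}$. For $y>0$ and $z=1/(1+yc)$,
\[
\E z^\tau=\frac{z(\gamma+c-\gamma z)}{1-(1-c)z}=\frac{1+\gamma yz}{1+y}\le\exp\Big(-\frac{(1-\gamma)y}{1+y}\Big).
\]
Since $z^{-n}\le e^{ycn}$, Markov's inequality gives
\[
\PP\{S_r\le n\}\le\exp\Big((1-\gamma)r\Big(\theta y-\frac y{1+y}\Big)\Big).
\]
For $\theta<1$, take $y=\theta^{-1/2}-1$ and note that $cn\le r$.

For $\theta>1$, note that $\E\tau=(1-\gamma)/c$. Also $\E\tau^2\le2/c^2$, because $\PP\{\tau>l\}\le(1-c)^l$. Now apply Chebyshev's inequality to $S_r$ and use Theorem~\ref{thm:closed}(b).
\end{proof}

\begin{remark}\label{rem:compare}
Sharper single-stage bounds cannot produce this gain. For $\alpha\le1$, the drift bounds $\alpha b+c$ of \cite{SDC21} and $\max\{\alpha b,c\}$ of \cite{ALZ22} imply $b+c$, so Theorem~\ref{thm:closed}(a) applies to them. All three allow a stage to stay at level $0$ and be left with probability $c$ at each step. Hence any product of $r$ valid single-stage bounds with horizon $T$ is at least
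\begin{equation}\label{eq:floor}
\big(1-(1-c)^T\big)^r\ge1-re^{-cT}.
\end{equation}
Such a product is close to one once $cT-\log r$ is large.

A single $(\gamma',c')$-certificate on the product with the automaton cannot produce the gain either. On the system that always attempts, optional stopping gives $1\le\gamma'+c'\,\E S_r$. The resulting bound $\gamma'+c'n$ is therefore at least $\min\{1,\theta\}$. For fixed $\gamma$ and $\theta<1$, our bound is exponentially small in $r$.
\end{remark}

\subsection{Computational complexity}
\begin{theorem}\label{thm:complexity}
\begin{enumerate}
\item[(a)] Suppose all $d_j=1$ and all $K_{j,p}$ are closed intervals, possibly unbounded. For each $j$, let $\kappa_j:\R_+\to\R_+$ be continuous, nondecreasing, and piecewise affine with at most $h$ pieces. Suppose each $\kappa_{j,p}$ is either $\kappa_j$ or identically $\infty$. Then the index functions for $t\le N-1$ and all $\Theta_N(p)$ can be computed exactly with
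\[
O\big(mN^2|Q||\Pi|(|Q||\Pi|+h)\big)
\]
arithmetic operations and comparisons. Moreover, Theorem~\ref{thm:main}(b) holds with $\varepsilon=0$.
\item[(b)] If $d_1$ is part of the input, it is NP-hard to distinguish $\Theta_N(p)=0$ from $\Theta_N(p)=1$. This holds even when $m=1$, $B_1$ is a stack of $(0,0)$-certificates, the DFA is given explicitly, and $N\le|Q|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Say that a finite set $Y\ni0$ \emph{carries} a continuous function on $\R_+$ if the function is affine between consecutive points of $Y$ and constant after the last one. We show by induction that the functions $I_{j,t}(q,p,\cdot)$ are nondecreasing and carried by a set $Y_{j,t}$, independent of $(q,p)$, with
\[
|Y_{j,t}|\le1+t(|Q||\Pi|+2|\Pi|+h).
\]
For $t=0$, take $\{0\}$.

Assume the claim for $t$. Each supremum in \eqref{eq:W} is attained, either at the right endpoint of the interval or at any sufficiently large point. Form $Y'$ from $Y_{j,t}$ by adding the finite endpoints of the $K_{j,p}$. For each $(q,p)$, also add the first point, if there is one, at which $I_{j,t}(q,p,\cdot)\ge W_t(q,p)$.

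Consider a point $(p,z)$ of a mixture in \eqref{eq:env}, with $g=g_{j,t,q}$. If $z$ lies between two consecutive points of $Y'\cap K_{j,p}$, it can be split between them without changing the mean or the value. If $z$ lies beyond the last such point, it can be moved there without changing the value. So \eqref{eq:env} is a maximum over mixtures of at most $|\Pi||Y'|$ fixed points, one of which has $z=0$. Hence $\Gamma_jg$ is the least nondecreasing concave majorant of the corresponding points $(z,g(p,z))$. It is carried by $Y'$, and one scan of the sorted points computes it.

Let $Y_{j,t+1}$ consist of $0$, the breakpoints of $\kappa_j$, and the least preimage under $\kappa_j$ of each point of $Y'$ that has one. The composition $(\Gamma_jg)\circ\kappa_j$ is nondecreasing, and it is affine between consecutive points of this set. After the last point it is affine and bounded, hence constant. If $\kappa_{j,p}\equiv\infty$, the index is constant. This completes the induction.

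For each $j$ and $t<N$, sorting the new points, merging, scanning and evaluating take $O(N|Q||\Pi|(|Q||\Pi|+h))$ operations. This gives the stated count. All suprema are attained, so we may take $\eta=0$ in the proof of Theorem~\ref{thm:main}(b).

(b) We reduce from 3-SAT, following the reduction for paths that avoid forbidden pairs \cite{GMO76}. Given clauses $C_1,\ldots,C_r$, take as labels all literals and one further label $p_0$. Let $N=r+1$ and
\[
\neg\varphi=\bigwedge_{i=1}^r\bigcirc^i\bigvee_{\ell\in C_i}\ell.
\]
This formula has a DFA with $r+3$ states. For each literal $\ell$, with complement $\bar\ell$, give the single controller a $(0,0)$-certificate $B^\ell$ from $\{\ell\}$ to $\{\bar\ell\}$.

Suppose the clauses are satisfiable. Choose a true literal $\ell_i\in C_i$ for each $i$. Take the deterministic single-input system with successive labels $p_0,\ell_1,\ldots,\ell_r$ and an absorbing last state. Put $B^\ell\equiv0$ for true literals and $B^\ell\equiv1$ for false ones. This realization violates $\varphi$ surely, so $\Theta_N(p_0)=1$.

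Suppose the clauses are unsatisfiable. Then every violating trace contains some literal $\ell$ followed later by $\bar\ell$. Under the controller, $B^\ell$ is a nonnegative supermartingale from the first visit to $X_\ell$ on, and it starts there at zero. It therefore stays zero almost surely, and $\bar\ell$ does not occur afterwards. Corollary~\ref{cor:dom} gives $\Theta_N(p_0)=0$.
\end{proof}

Part (a), with $h=1$, covers the common certificates of \cite{JSZ21} with arbitrary constants. The count does not involve the dimension of $X$. We make no claim about the bit length of the intermediate numbers.

\section{Case Studies}\label{sec:case}
\subsection{Temperature control of a room}
For a heated room with three valve positions and a five-minute sampling time, \cite[Section~6.1]{JSZ21} reports a certificate from $[21,22]$ to $[0,20]\cup[23,45]$. Its constants are $\gamma=0.008313$ and $c=0.0003125$, which we take as given. Call a passage from the first set to the second an \emph{excursion}. We require that the temperature, started in $[21,22]$, makes fewer than $r$ excursions.

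The automaton waits alternately for an excursion and for a return to $[21,22]$. Its one accepting path from the initial region has $2r-1$ stages. The $r$ outward stages are certified, and the returns have no certificate. With $T=N-2r+1$, Theorem~\ref{thm:old} gives $(\gamma+cT)^r$. The table compares this with the lower limit \eqref{eq:floor} for products of single-stage bounds, and with our bound from Theorem~\ref{thm:closed}(a) and the last expression in \eqref{eq:explicit}.

\begin{center}
\begin{tabular}{lcccc}
\toprule
$N-1$ & $r$ & Theorem~\ref{thm:old} & Any such product & $\Theta_N$\\
\midrule
$2016$ (7 days) & $4$ & $0.164$ & $\ge0.047$ & $\le0.0081$\\
$8640$ (30 days) & $10$ & $>1$ & $\ge0.49$ & $\le0.0077$\\
\bottomrule
\end{tabular}
\end{center}

In both cases the same certificate now guarantees the specification with probability above $0.99$.

\subsection{Choice of the controller}
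A better analysis of the switching policy is not always enough. Let a trace violate $\varphi$ when it starts with $p_0$ and contains the word $p_0(p_1p_2p_0)^{l-1}p_2$ as a subsequence, where $l\ge2$ and $N\ge3l-1$. The last stage is assigned a controller $u_1$ with a $(\gamma,0)$-certificate from $\{p_0\}$ to $\{p_2\}$, where $0<\gamma<1$. The other stages are assigned a controller $u_2$ about which nothing is known. Theorem~\ref{thm:old} gives the bound $\gamma$.

This bound is exact for $\sw$. Take as states the positions of the word, together with a rest state labeled $p_1$. Let $u_2$ advance one position, fixing the last position and the rest state. Let $u_1$ move from the penultimate position to the last with probability $\gamma$, and to the rest state otherwise. Let $u_1$ fix all other states. Put $B=\gamma$ at positions labeled $p_0$, $B=1$ at the other positions, and $B=0$ at the rest state. This is a realization in which $\sw$ fails with probability $\gamma$.

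On the other hand, a violating trace passes $l$ times from $X_{p_0}$ to $X_{p_2}$. In any realization, if $u_1$ is used throughout, each passage has conditional probability at most $\gamma$. By Corollary~\ref{cor:dom}, the index policy fails with probability at most $\Theta_N(p_0)\le\gamma^l$.

\section{Conclusion}\label{sec:con}
For a given library of control barrier certificates, we replaced the switching policy and sum-product bound of \cite{JSZ21} by an index policy and the least bound that the certificate inequalities imply. The computation takes polynomially many arithmetic operations for one certificate of the usual type per controller. The bound is explicit for chains of stages with common constants, in the range where the sum-product bound is nontrivial.

The results concern discrete time and finite horizons, and they assume that the certificates have already been found. The separation into index functions uses the fact that each certificate has a drift inequality under one controller only. Libraries with drift information across controllers, continuous time, and infinite traces are not treated here.

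\begin{thebibliography}{HMSZ25}

\bibitem[AGIR26]{AGIR26} A.~Abate, M.~Giacobbe, S.~Ichtchenko, and D.~Roy. Complete $\omega$-regular supermartingale certificates. arXiv:2605.21134, 2026.

\bibitem[AGR25]{AGR25} A.~Abate, M.~Giacobbe, and D.~Roy. Quantitative supermartingale certificates. In \emph{Computer Aided Verification}, 2025. arXiv:2504.05065.

\bibitem[ALZ21]{ALZ21} M.~Anand, A.~Lavaei, and M.~Zamani. Compositional synthesis of control barrier certificates for networks of stochastic systems against $\omega$-regular specifications. arXiv:2103.02226, 2021.

\bibitem[ALZ22]{ALZ22} M.~Anand, A.~Lavaei, and M.~Zamani. From small-gain theory to compositional construction of barrier certificates for large-scale stochastic systems. \emph{IEEE Trans. Automat. Control}, 67, 2022. arXiv:2101.06916.

\bibitem[APLS08]{APLS08} A.~Abate, M.~Prandini, J.~Lygeros, and S.~Sastry. Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems. \emph{Automatica}, 44(11), 2008.

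\bibitem[Ben04]{Ben04} V.~Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.}, 32(2), 2004.

\bibitem[BN14]{BN14} M.~Beiglb\"ock and M.~Nutz. Martingale inequalities and deterministic counterparts. \emph{Electron. J. Probab.}, 19, 2014. arXiv:1401.4698.

\bibitem[Bur84]{Bur84} D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.}, 12(3), 1984.

\bibitem[DGV15]{DGV15} G.~De~Giacomo and M.~Y. Vardi. Synthesis for LTL and LDL on finite traces. In \emph{IJCAI}, 2015.

\bibitem[GMO76]{GMO76} H.~N. Gabow, S.~N. Maheshwari, and L.~J. Osterweil. On two problems in the generation of program test paths. \emph{IEEE Trans. Software Eng.}, 2(3), 1976.

\bibitem[HMS\v{Z}25]{HMSZ25} T.~A. Henzinger, K.~Mallik, P.~Sadeghi, and D.~\v{Z}ikeli\'c. Supermartingale certificates for quantitative omega-regular verification and control. In \emph{Computer Aided Verification}, 2025. arXiv:2505.18833.

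\bibitem[JSZ18]{JSZ18} P.~Jagtap, S.~Soudjani, and M.~Zamani. Temporal logic verification of stochastic systems using barrier certificates. In \emph{ATVA}, 2018. arXiv:1807.00064.

\bibitem[JSZ21]{JSZ21} P.~Jagtap, S.~Soudjani, and M.~Zamani. Formal synthesis of stochastic systems via control barrier certificates. \emph{IEEE Trans. Automat. Control}, 66(7), 2021. Numbering follows arXiv:1905.04585.

\bibitem[Kus67]{Kus67} H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.

\bibitem[MLL26]{MLL26} R.~Mazouz, L.~Laurenti, and M.~Lahijanian. Scalable synthesis of time-varying stochastic control certificates via sequential optimization. arXiv:2611.35275, 2026.

\bibitem[NE05]{NE05} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.}, 53(5), 2005.

\bibitem[NSZ22]{NSZ22} A.~Nejati, S.~Soudjani, and M.~Zamani. Compositional construction of control barrier functions for continuous-time stochastic hybrid systems. \emph{Automatica}, 145, 2022. arXiv:2012.07296.

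\bibitem[PC26]{PC26} Path-complete supermartingale certificates. Preprint, arXiv:2612.19033, 2026.

\bibitem[PJP07]{PJP07} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. \emph{IEEE Trans. Automat. Control}, 52(8), 2007.

\bibitem[SDC21]{SDC21} C.~Santoyo, M.~Dutreix, and S.~Coogan. A barrier function approach to finite-time stochastic system verification and control. \emph{Automatica}, 125, 2021. arXiv:1909.05109.

\bibitem[ST12]{ST12} J.~Steinhardt and R.~Tedrake. Finite-time regional verification of stochastic non-linear systems. \emph{Int. J. Robot. Res.}, 31(7), 2012.

\bibitem[STB26]{STB26} Sharp tail bounds for adapted sums in terms of their compensators. Preprint, arXiv:2612.33035, 2026.

\bibitem[SW26]{SW26} P.~Strack and J.~M. Westermann. Sharp tail bounds beyond twice the mean. arXiv:2608.06317, 2026.

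\bibitem[WTL16]{WTL16} T.~Wongpiromsarn, U.~Topcu, and A.~Lamperski. Automata theory meets barrier certificates: Temporal logic verification of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 61(11), 2016.

\bibitem[XWO26]{XWO26} B.~Xue, P.~Wang, and C.-H.~L. Ong. Quantitative verification of constrained occupation time for stochastic discrete-time systems. arXiv:2604.17902, 2026.

\bibitem[\v{Z}LV$^+$23]{ZLV23} D.~\v{Z}ikeli\'c, M.~Lechner, A.~Verma, K.~Chatterjee, and T.~A. Henzinger. Compositional policy learning in stochastic control systems with formal guarantees. In \emph{NeurIPS}, 2023. arXiv:2312.01456.

\end{thebibliography}

\end{document}
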